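\documentclass[oneside]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hg}{\widehat{\nabla}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Smoothed functional policy gradient with off-policy data:\\
Short proofs and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of non-asymptotic bounds for OffP-SF and OffP-SF-SVRG, two off-policy policy gradient algorithms due to Vijayan and Prashanth. Their two main theorems are asserted for every number $m$ of episodes per batch. In that generality both are false, as we show with a one-step, two-action example. For each algorithm we prove a bound that holds for every $m$ and has one extra term, which the example shows to be unavoidable. When $m$ is large enough, our bounds imply the original inequalities, constants included. For OffP-SF-SVRG, our condition on $m$ is optimal up to an absolute factor. The proofs rest on three elementary lemmas, and use no smoothed objective, concentration inequality or Lyapunov recursion.
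\end{abstract}

\section{Introduction}
\label{sec:intro}
In off-policy reinforcement learning, a policy has to be improved using episodes that were generated by a different policy. Importance sampling allows one batch of such episodes to be used for evaluating many policies. A gradient can therefore be estimated by finite differences along many random directions, with no further simulation.

Vijayan and Prashanth \cite{vp} build two algorithms on this observation. The first, OffP-SF, is projected gradient ascent with a smoothed functional (SF) estimate \cite{katkovnik,nesterov}. The second, OffP-SF-SVRG, adds the stochastic variance-reduced gradient (SVRG) correction of \cite{johnson}. Theorems 1 and 2 of \cite{vp} assert that, after $N$ updates, the mean squared projected gradient is $O(1/\sqrt N)$ and $O(1/N)$, respectively, whatever the number $m$ of episodes per batch. All our references to \cite{vp} are to its extended arXiv version.

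\emph{These two theorems cannot be proved as stated, because they are false for fixed $m$} (Theorem \ref{tm:lower}). Lemmas 9 and 18 of \cite{vp} apply a concentration inequality for independent vectors to finite differences that share one batch of episodes. Averaging over directions does not reduce the noise in that batch. We keep the algorithms, the parameters and the stationarity measure of \cite{vp}, restore the missing term, and give short proofs of the resulting bounds. Table \ref{tab:summary} summarizes the outcome.

\begin{table}[h]
\caption{Corrections to the bounds of \cite{vp}. Here $d$ is the dimension, $N$ is the number of updates, and $L$ is the per-episode Lipschitz constant used in \cite{vp}. The other parameters are set as in Corollary 1 and Theorem 2 there.}
\label{tab:summary}
\centering
\begin{tabular}{c|c|c|c}
\toprule
Algorithm & Claimed for all $m$ & Extra term & Claimed bound holds if\\
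\midrule
OffP-SF & $O(1/\sqrt N)$ & $dL^2/\sqrt m$ & $m\ge N/289$\\
OffP-SF-SVRG & $O(1/N)$ & $3L^2/m$ & $m\ge N/(900d^2)$\\
\bottomrule
\end{tabular}
\end{table}

The only earlier argument for these two theorems that we know of is the one in \cite{vp}. It has twenty-one lemmas. It passes to a smoothed objective, invokes the gradient identity of \cite{flaxman} and a tail bound for vector martingales, and solves a recursion for the weights of a Lyapunov function. Two observations replace all of this. First, up to an error proportional to the perturbation size, the SF estimate of a gradient is that gradient multiplied by a matrix that depends only on the directions. A single random variable therefore bounds the estimation error for all functions and all points at once, and an SVRG epoch can be analyzed deterministically. Second, the value function is Lipschitz, so an OffP-SF step can be compared directly with an exact gradient step. Only a first moment of the error is then needed.

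The ingredients have precedents. Kozak et al.\ \cite[Lemma 4.1]{kozak} compare finite differences along orthogonal directions with a random linear image of the gradient, and Berahas et al.\ \cite{berahas} bound the error of spherical estimates at a fixed point. An exact step is used as a reference point in \cite{reddi}. Our Lemma \ref{lm:step} is a projected form of the inequality in \cite[Lemma 2]{page}; see \cite{lili,zhangxiao} for related proximal inequalities. Li and Li \cite{lili} had already removed the Lyapunov function of \cite{reddi} from the analysis of first-order proximal SVRG. Absorbing the errors of an epoch into its squared step lengths is also a known device, see \cite{spiderboost}. Those analyses use conditional variance bounds for samples drawn afresh at each inner step. In OffP-SF-SVRG the inner iterates depend on the episodes and directions being reused, and our uniform bound handles this with no conditioning inside an epoch. The zeroth-order SVRG analysis in \cite{liu} uses both a smoothed objective and a Lyapunov function.

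A term of order $1/m$ is familiar from the projected stochastic gradient bounds of Ghadimi, Lan and Zhang \cite[Corollary 3]{glz}. Gao, Rodomanov and Stich \cite[Proposition 1]{gao} show that the stochastic proximal gradient method has such a noise floor, using a quadratic regularizer. Our example exhibits the same phenomenon within the model of \cite{vp}. Davis and Drusvyatskiy \cite{dd} avoid the floor by measuring stationarity at a fixed scale; see \cite{pk} for a zeroth-order version. As a supplement, we adapt their argument to obtain a rate for OffP-SF that holds even when $m=1$.

Sections \ref{sec:pblm} and \ref{sec:alg} recall the model and the algorithms. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:conv}, and Section \ref{sec:concl} concludes.

\section{Problem formulation}
\label{sec:pblm}
Consider a Markov decision process with finitely many states and actions, bounded rewards, a fixed start state, and an absorbing terminal state $0$. An episode has length $T$, states $S_t$, actions $A_t$ and rewards $R_{t+1}$. Episodes are generated by a behavior policy $b$. Let $\Theta\subset\R^d$ be compact and convex, and let $\Theta'$ be the set of points within Euclidean distance $1$ of $\Theta$. Given target policies $\{\pi_\theta:\theta\in\Theta'\}$ and a discount factor $\gamma\in(0,1]$, the aim is to maximize
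\[
J(\theta)=\E_{\pi_\theta}\Big[\sum_{t=0}^{T-1}\gamma^tR_{t+1}\Big]
\]
over $\Theta$. Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. For $\theta\in\Theta$, $g\in\R^d$ and $\alpha>0$, set
\[
\mathcal P_\Theta(\theta,g,\alpha)=\frac{\Pi_\Theta(\theta+\alpha g)-\theta}{\alpha},
\qquad
G_\alpha(\theta)=\mathcal P_\Theta(\theta,\nabla J(\theta),\alpha).
\]
As in the theorems of \cite{vp}, stationarity is measured by $\norm{G_\alpha(\theta)}^2$, with $\alpha$ the step-size of the algorithm. Both algorithms start at a point $\theta_0\in\Theta$, and we write $J^*=\max_\Theta J$ and $\Delta=J^*-J(\theta_0)$.

\section{Off-policy gradient algorithms}
\label{sec:alg}
A batch of $m$ independent episodes from $b$ gives the importance sampling estimates
\[
\hat J^j(\theta)=\sum_{t=0}^{T^j-1}\gamma^tR^j_{t+1}\prod_{i=0}^t\frac{\pi_\theta(A^j_i\mid S^j_i)}{b(A^j_i\mid S^j_i)},
\qquad
\hat J_m=\frac1m\sum_{j=1}^m\hat J^j .
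\]
Given $\mu\in(0,1]$ and independent uniform unit vectors $v_1,\dots,v_n$, the SF estimate of the gradient of a function $f$ is
\begin{equation}
\label{eq:sf}
\hg f(\theta)=\frac dn\sum_{i=1}^n\frac{f(\theta+\mu v_i)-f(\theta-\mu v_i)}{2\mu}\,v_i .
\end{equation}
Whenever episodes and directions are drawn, they are independent of each other and of the past.

\subsection{OffP-SF}
At iteration $k=0,\dots,N-1$, draw $m$ episodes and $n_k$ directions. Using \eqref{eq:sf} with $\mu=\mu_k$, set
\[
g_k=\hg\hat J_m(\theta_k),\qquad \theta_{k+1}=\Pi_\Theta(\theta_k+\alpha_kg_k).
\]
The output is $\theta_R$, where the index $R\in\{0,\dots,N-1\}$ is drawn independently with $\p(R=k)$ proportional to $\alpha_k$.

\subsection{OffP-SF-SVRG}
Start from $\theta^0_0=\theta_0$. In epoch $s=0,\dots,S-1$, draw $m$ episodes and $n$ directions, and keep them for the whole epoch. For $k=0,\dots,l-1$, pick $j\in\{1,\dots,m\}$ uniformly and set
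\begin{equation}
\label{eq:g}
g^s_k=\hg\hat J^j(\theta^s_k)-\hg\hat J^j(\theta^s_0)+\hg\hat J_m(\theta^s_0),
\qquad
\theta^s_{k+1}=\Pi_\Theta(\theta^s_k+\alpha g^s_k).
\end{equation}
The next epoch starts at $\theta^{s+1}_0=\theta^s_l$. The output $\theta^Q_R$ is chosen uniformly from the $Sl$ iterates $\theta^s_k$ with $s<S$ and $k<l$.

\section{Main results}
\label{sec:main}
The assumptions listed in \cite{vp} are the following.
\begin{itemize}
\item[(A1)] Each $\log\pi_\theta(a\mid s)$ is finite and twice continuously differentiable on $\Theta'$.
\item[(A2)] If $b(a\mid s)=0$, then $\pi_\theta(a\mid s)=0$ for all $\theta\in\Theta'$.
\item[(A3)] There is an $M$ such that $\max_s\p(S_M\ne0\mid S_0=s)<1$ under $b$ and under each $\pi_\theta$, $\theta\in\Theta'$.
\end{itemize}
Call a function $f$ \emph{$L$-regular} if both $f$ and $\nabla f$ are $L$-Lipschitz on $\Theta'$. The theorems of \cite{vp} take their constant $L$ from Lemmas 3 and 4 there, where it is introduced through the following property.
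\begin{itemize}
\item[(L)] Almost surely, $\hat J^j$ is $L$-regular.
\end{itemize}
This property implies that $J$ is $L$-regular. Such an $L$ exists when episode lengths are bounded, but it need not exist under (A1)--(A3) alone (Remark \ref{rm:L}). We therefore say explicitly when (L) is used.

Theorem 1 of \cite{vp} claims, for every $m$, that
\begin{equation}
\label{eq:vp1}
\E\norm{G_{\alpha_R}(\theta_R)}^2\le
\frac{\Delta+\frac{dL^2}2\sum_k\alpha_k\mu_k+\sqrt{2\pi}e^2dL^2\sum_k\frac{\alpha_k}{\sqrt{n_k}}+\frac{d^2L^3}2\sum_k\alpha_k^2}{\sum_k\alpha_k}.
\end{equation}
Theorem 2 of \cite{vp} takes
\begin{equation}
\label{eq:par}
l=d,\qquad \alpha=\frac1{6dL},\qquad n=Sl,\qquad \mu=\frac1{\sqrt{Sl}},
\end{equation}
and claims, for every $m$ and with $\tilde c=\alpha\big(\frac23-\frac5{12d}\big)\in[\alpha/4,\alpha]$, that
\begin{equation}
\label{eq:vp2}
\E\norm{G_\alpha(\theta^Q_R)}^2\le
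\frac{2\Delta}{Sl\tilde c}+\frac{(384e^2+2)d^2L^2}{Sl}+\frac{2L}{S^2l^2\tilde c}+\frac{224e^2dL}{3Sl\tilde c}.
\end{equation}

Our first result does not need (L). It involves the sampling error of a batch,
\[
\varepsilon_m=\sup_{\theta\in\Theta'}\E\norm{\nabla\hat J_m(\theta)-\nabla J(\theta)} .
\]
Lemma \ref{lm:reg} below shows that, under (A1)--(A3), $J$ is $L$-regular for some $L$ and $\varepsilon_m\to0$.

\begin{theorem}[\textbf{OffP-SF}]
\label{tm:sf}
Assume (A1)--(A3), and let $L$ be any constant for which $J$ is $L$-regular. For all $m,n_k\ge1$, $\alpha_k>0$ and $\mu_k\in(0,1]$,
\[
\E\norm{G_{\alpha_R}(\theta_R)}^2\le
\frac{\Delta+\frac{dL^2}2\sum_k\alpha_k\mu_k+dL^2\sum_k\frac{\alpha_k}{\sqrt{n_k}}+\frac{L^3}2\sum_k\alpha_k^2}{\sum_k\alpha_k}+dL\varepsilon_m .
\]
\end{theorem}

\begin{corollary}[\textbf{OffP-SF}]
\label{cr:sf}
In the setting of Theorem \ref{tm:sf}, the bound \eqref{eq:vp1} holds
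\begin{itemize}
\item[(i)] for all sufficiently large $m$;
\item[(ii)] under (L), for all $m\ge\max_kn_k/289$;
\item[(iii)] under (L), for all $m\ge1$, if the algorithm is modified to draw a separate batch for each direction.
\end{itemize}
\end{corollary}

Both results are proved in Section \ref{sec:p-sf}. In case (iii) the finite differences are independent, as the argument of \cite{vp} requires. We turn next to the variance-reduced algorithm, whose analysis is in Section \ref{sec:p-svrg}.

\begin{theorem}[\textbf{OffP-SF-SVRG}]
\label{tm:svrg}
Assume (A1)--(A3) and (L). For all $S,l,m,n\ge1$, $\mu\in(0,1]$ and $0<\alpha\le1/(4lL)$,
\[
\E\norm{G_\alpha(\theta^Q_R)}^2\le\frac{2\Delta}{\alpha Sl}+27d^2L^2\Big(\frac1{\sqrt n}+\frac\mu2\Big)^2+\frac{3L^2}m .
\]
\end{theorem}

\begin{corollary}[\textbf{OffP-SF-SVRG}]
\label{cr:svrg}
In the setting of Theorem \ref{tm:svrg}, the choice \eqref{eq:par} gives
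\[
\E\norm{G_\alpha(\theta^Q_R)}^2\le\frac{12dL\Delta+61d^2L^2}{Sl}+\frac{3L^2}m .
\]
In particular, \eqref{eq:vp2} holds whenever $m\ge Sl/(900d^2)$.
\end{corollary}

The next result, proved in Section \ref{sec:p-fixed}, shows that the dependence on $m$ cannot be removed.

\begin{theorem}[\textbf{Counterexample}]
\label{tm:lower}
For all $d,m\ge1$, there is an instance satisfying (A1)--(A3), in which $J$ is $1$-regular, $\Delta\le2$, and (L) holds with $L=7\sqrt m$, with the following property. Run either algorithm for at least two updates, with batch size $m$, a constant step-size $\alpha\le1$, and any values of the other parameters. Then its output $\theta_{\rm out}$ satisfies
\[
\E\norm{G_\alpha(\theta_{\rm out})}^2\ge\frac1{256}.
\]
\end{theorem}

\begin{remark}
On this instance, the right side of \eqref{eq:vp1} with $\alpha_k=\mu_k=N^{-1/2}$ and $n_k=N$ tends to $0$ as $N\to\infty$. The right side of \eqref{eq:vp2} tends to $0$ as $S\to\infty$. Hence Theorem 1, Corollary 1 and Theorem 2 of \cite{vp} fail for each fixed $m$. They fail whether $L$ is read as the constant in (L) or merely as a regularity constant of $J$. Under the second reading we may take $L=1$ for every $m$. No batch size chosen from $d$, $L$, a bound on $\Delta$ and the algorithm's parameters can then make the claims true. An explicit condition on $m$ thus needs a hypothesis on the episodes, such as (L).
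\end{remark}

\begin{remark}
With $L=7\sqrt m$, the lower bound equals $L^2/(12544\,m)$, so the last term of Theorem \ref{tm:svrg} is sharp up to a constant. Moreover, since $\Delta\le L$ and $\tilde c\ge1/(24dL)$, the right side of \eqref{eq:vp2} is at most an absolute constant times $d^2m/(Sl)$. Hence \eqref{eq:vp2} fails on this instance when $m\le c\,Sl/d^2$, for an absolute $c>0$. The condition in Corollary \ref{cr:svrg} is therefore optimal up to an absolute factor.
\end{remark}

The rate claimed for OffP-SF does hold for every $m$ if the scale in $G_\alpha$ is no longer tied to the step-size. The following supplement adapts \cite[Theorem 2.1]{dd}, and is not used for the results above.

\begin{theorem}[\textbf{OffP-SF at a fixed scale}]
\label{tm:fixed}
Assume (A1)--(A3) and (L). For all $m,n_k\ge1$, $\alpha_k>0$ and $\mu_k\in(0,1]$,
\[
\E\norm{G_{1/(2L)}(\theta_R)}^2\le\frac92\cdot\frac{\Delta+\frac{dL^2}2\sum_k\alpha_k\mu_k+d^2L^3\sum_k\alpha_k^2}{\sum_k\alpha_k}.
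\]
For $\alpha_k=\mu_k=N^{-1/2}$, this is $O(1/\sqrt N)$, even when $m=n_k=1$.
\end{theorem}

\section{Convergence analysis}
\label{sec:conv}
We use the following textbook facts. The map $\Pi_\Theta$ is nonexpansive. The vector $p=\mathcal P_\Theta(\theta,g,\alpha)$ is characterized by $\theta+\alpha p\in\Theta$ and
\begin{equation}
\label{eq:proj}
\ip{g-p}{p-z}\ge0\quad\text{whenever }\theta+\alpha z\in\Theta .
\end{equation}
Taking $z=0$ gives
\begin{equation}
\label{eq:proj0}
\ip gp\ge\norm p^2,\qquad\text{and hence}\qquad\norm p\le\norm g .
\end{equation}
Finally, if $J$ is $L$-regular, then $\norm{\nabla J}\le L$ and
\begin{equation}
\label{eq:taylor}
J(\theta+\alpha p)\ge J(\theta)+\alpha\ip{\nabla J(\theta)}p-\tfrac12L\alpha^2\norm p^2 .
\end{equation}

\subsection{Analysis of OffP-SF}
\label{sec:p-sf}
The first lemma contains everything we need to know about the decision process.

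\begin{lemma}
\label{lm:reg}
Under (A1)--(A3), $J$ is $L$-regular for some $L$, $\E\nabla\hat J^j=\nabla J$ on $\Theta'$, and $\varepsilon_m\to0$. If (L) also holds, then $J$ and, almost surely, $\hat J_m$ are $L$-regular with that constant, and
\begin{equation}
\label{eq:var}
\E\norm{\nabla\hat J_m(\theta)-\nabla J(\theta)}^2\le L^2/m\qquad\text{for all }\theta\in\Theta'.
\end{equation}
\end{lemma}

\begin{proof}
For one episode, write $\hat J^j=\sum_{t\ge0}Z_t$ with $Z_t=\gamma^tR_{t+1}w_t$. Here $w_t(\theta)$ is the product of the importance ratios up to time $t$ if $T>t$, and is $0$ otherwise. The first two derivatives of $\log\pi_\theta$ are bounded on the compact set $\Theta'$. Hence, for a deterministic constant $C$,
\begin{equation}
\label{eq:Z}
|Z_t|+\norm{\nabla Z_t}+\norm{\nabla^2Z_t}\le C(t+1)^2\gamma^tw_t .
\end{equation}
A change of measure and the Markov property give $\E w_t(\theta)=\p_{\pi_\theta}(T>t)\le\rho^{\lfloor t/M\rfloor}$, where $\rho=\max_{\theta,s}\p_{\pi_\theta}(S_M\ne0\mid S_0=s)$. By (A3), continuity and compactness, $\rho<1$. So the expectation of the left side of \eqref{eq:Z} is bounded, uniformly in $\theta$, by a summable sequence $z_t$.

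The same change of measure gives $J=\sum_t\E Z_t$, and each $\E Z_t$ is a finite sum over state-action paths. We may therefore differentiate twice term by term. This shows that $J$ is twice continuously differentiable, hence $L$-regular for some $L$, and that $\nabla J=\E\nabla\hat J^j$. For fixed $H$, the vector $\sum_{t<H}\nabla Z_t$ has norm at most a constant $K_H$. Splitting each episode at time $H$ gives $\varepsilon_m\le K_H/\sqrt m+2\sum_{t\ge H}z_t$, so $\varepsilon_m\to0$.

Under (L), regularity passes to averages and expectations. Also, $\nabla\hat J_m(\theta)$ is an average of $m$ independent vectors with mean $\nabla J(\theta)$ and norm at most $L$, which gives \eqref{eq:var}.
\end{proof}

\begin{remark}
\label{rm:L}
By \eqref{eq:Z}, (L) holds for some $L$ if $T$ is bounded, or if $\gamma\max_{\theta,s,a}\pi_\theta(a\mid s)/b(a\mid s)<1$. It can fail otherwise, contrary to Lemma 3 of \cite{vp}. Take one nonterminal state, with actions ``stay'' (reward $1$) and ``stop'' (reward $0$). Let $b$ be uniform, $\gamma=1$, $\Theta=[-1,1]$ and $\pi_\theta(\text{stay})=\frac12+\frac\theta8$. Then $\nabla\hat J^j(0)=T^j(T^j-1)/8$, which is unbounded.
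\end{remark}

The second lemma replaces the smoothed objective and the concentration inequality. Define
\[
V=\frac dn\sum_{i=1}^nv_iv_i^\top,\qquad \eta=L\norm{V-I}_F+\frac{dL\mu}2,
\]
where $\norm\cdot_F$ is the Frobenius norm. The only randomness in $\eta$ comes from the directions.

\begin{lemma}
\label{lm:dir}
For every realization of the directions, every $L$-regular $f$ and every $\theta\in\Theta$,
\[
\norm{\hg f(\theta)-V\nabla f(\theta)}\le\frac{dL\mu}2,
\qquad\text{and hence}\qquad
\norm{\hg f(\theta)-\nabla f(\theta)}\le\eta .
\]
Moreover, $\E V=I$ and $(\E\eta^2)^{1/2}\le dL\big(\frac1{\sqrt n}+\frac\mu2\big)$.
\end{lemma}

\begin{proof}
Writing each difference in \eqref{eq:sf} as an integral gives
\begin{equation}
\label{eq:int}
\hg f(\theta)=\frac dn\sum_{i=1}^nv_iv_i^\top\,\frac12\int_{-1}^1\nabla f(\theta+t\mu v_i)\,dt .
\end{equation}
The integrand is within $L\mu|t|$ of $\nabla f(\theta)$, which proves the first inequality. The second follows because $\norm{\nabla f(\theta)}\le L$. By symmetry, the independent matrices $d\,v_iv_i^\top-I$ have mean zero. Each has squared Frobenius norm $d^2-d$, so $\E\norm{V-I}_F^2\le d^2/n$.
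\end{proof}

\subsubsection*{Proof of Theorem \ref{tm:sf}}
Let $q_k=G_{\alpha_k}(\theta_k)$ and $\delta_k=g_k-\nabla J(\theta_k)$. Then
\begin{equation}
\label{eq:sfstep}
J(\theta_{k+1})\stackrel{(a)}\ge J(\theta_k+\alpha_kq_k)-L\alpha_k\norm{\delta_k}
\stackrel{(b)}\ge J(\theta_k)+\alpha_k\norm{q_k}^2-\tfrac12L^3\alpha_k^2-L\alpha_k\norm{\delta_k}.
\end{equation}
Step $(a)$ holds because $\Pi_\Theta$ is nonexpansive and $J$ is $L$-Lipschitz. Step $(b)$ uses \eqref{eq:taylor} and \eqref{eq:proj0}.

By linearity, $\delta_k=(\hg J-\nabla J)(\theta_k)+\hg(\hat J_m-J)(\theta_k)$. Lemma \ref{lm:dir} bounds the first term. For the second, apply \eqref{eq:int}, which holds for any continuously differentiable function, and recall that the episodes are independent of $\theta_k$ and of the directions. This gives
\begin{equation}
\label{eq:err}
\E\norm{\delta_k}\le dL\Big(\frac1{\sqrt{n_k}}+\frac{\mu_k}2\Big)+d\varepsilon_m .
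\end{equation}
Now sum \eqref{eq:sfstep} over $k$, use $J(\theta_N)\le J^*$, take expectations, and divide by $\sum_k\alpha_k$. \qed

\subsubsection*{Proof of Corollary \ref{cr:sf}}
Since $\sqrt{2\pi}e^2>18$, Theorem \ref{tm:sf} implies \eqref{eq:vp1} as soon as $\varepsilon_m\le17L/\sqrt{n_k}$ for all $k$. Part (i) follows from $\varepsilon_m\to0$. Part (ii) follows because \eqref{eq:var} gives $\varepsilon_m\le L/\sqrt m$.

In part (iii), given $\theta_k$, the vector $g_k-\hg J(\theta_k)$ is an average of $n_k$ independent centered vectors. By \eqref{eq:int} and \eqref{eq:var}, each has second moment at most $d^2L^2/m$. So \eqref{eq:err}, and with it Theorem \ref{tm:sf}, holds with $\varepsilon_m$ replaced at iteration $k$ by $L/\sqrt{mn_k}\le L/\sqrt{n_k}$. \qed

\subsection{Analysis of OffP-SF-SVRG}
\label{sec:p-svrg}
For the faster rate, we need a one-step inequality in which the error appears squared.

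\begin{lemma}
\label{lm:step}
Let $J$ be $L$-regular, $\theta\in\Theta$ and $g\in\R^d$. With $p=\mathcal P_\Theta(\theta,g,\alpha)$, $q=G_\alpha(\theta)$ and $\delta=g-\nabla J(\theta)$,
\[
\norm q^2\le\frac2\alpha\big(J(\theta+\alpha p)-J(\theta)\big)+\norm\delta^2-(1-L\alpha)\norm p^2 .
\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
\ip{\nabla J(\theta)}p&=\ip{\nabla J(\theta)}q+\ip g{p-q}-\ip\delta{p-q}\\
&\stackrel{(a)}\ge\norm q^2+\ip p{p-q}-\tfrac12\big(\norm\delta^2+\norm{p-q}^2\big)
=\tfrac12\big(\norm q^2+\norm p^2-\norm\delta^2\big).
\end{align*}
In $(a)$, the three terms are bounded by \eqref{eq:proj0}, by \eqref{eq:proj} with $z=q$, and by Young's inequality, respectively. Substituting into \eqref{eq:taylor} proves the claim.
\end{proof}

\subsubsection*{Proof of Theorem \ref{tm:svrg}}
Fix an epoch $s$. Let $p_k,q_k,\delta_k$ be the vectors of Lemma \ref{lm:step} for $\theta=\theta^s_k$ and $g=g^s_k$, and put
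\[
\xi=\norm{\nabla\hat J_m(\theta^s_0)-\nabla J(\theta^s_0)},\qquad D=\sum_{k<l}\norm{p_k}^2 .
\]
By Lemma \ref{lm:dir}, replacing $\hg$ by $\nabla$ in the three terms of \eqref{eq:g} changes $g^s_k$ by at most $3\eta$. That lemma holds for all points and all $L$-regular functions simultaneously, so it does not matter how $\theta^s_k$ depends on the directions and the episodes. Thus $\delta_k$ is within $3\eta$ of
\[
\big[\nabla\hat J_m(\theta^s_0)-\nabla J(\theta^s_0)\big]
+\big[\nabla\hat J^j(\theta^s_k)-\nabla\hat J^j(\theta^s_0)\big]
+\big[\nabla J(\theta^s_0)-\nabla J(\theta^s_k)\big].
\]
By the Cauchy--Schwarz inequality, $\norm{\theta^s_k-\theta^s_0}\le\alpha\sum_{i<l}\norm{p_i}\le\alpha\sqrt{lD}$. Hence $\norm{\delta_k}\le3\eta+\xi+2L\alpha\sqrt{lD}$, and
\[
\sum_{k<l}\norm{\delta_k}^2\le l(27\eta^2+3\xi^2)+12(L\alpha l)^2D .
\]
The condition on $\alpha$ gives $12(L\alpha l)^2\le\frac34\le1-L\alpha$. When Lemma \ref{lm:step} is summed over the epoch, the terms in $D$ can therefore be dropped. Almost surely,
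\begin{equation}
\label{eq:epoch}
\sum_{k<l}\norm{q_k}^2\le\frac2\alpha\big(J(\theta^{s+1}_0)-J(\theta^s_0)\big)+l(27\eta^2+3\xi^2).
\end{equation}
The batch is independent of $\theta^s_0$, so $\E\xi^2\le L^2/m$ by \eqref{eq:var}, and Lemma \ref{lm:dir} bounds $\E\eta^2$. Sum \eqref{eq:epoch} over $s$, use $J(\theta^S_0)\le J^*$, take expectations, and divide by $Sl$. \qed

\subsubsection*{Proof of Corollary \ref{cr:svrg}}
Substitute \eqref{eq:par} into Theorem \ref{tm:svrg} and use $27\cdot\frac94<61$. If $m\ge Sl/(900d^2)$, the result is at most $(12dL\Delta+2761d^2L^2)/(Sl)$. This implies \eqref{eq:vp2}, since $12dL=2/\alpha\le2/\tilde c$ and $2761<384e^2$. \qed

\subsection{Analysis for a fixed batch size}
\label{sec:p-fixed}

\subsubsection*{Proof of Theorem \ref{tm:lower}}
Let $\Theta=[-1,1]^d$. Write $\theta^{(1)}$ for the first coordinate of $\theta$ and $\mathbf e_1$ for the first basis vector. There is one nonterminal state, with two actions $a=\pm1$. Action $a$ earns the reward $18\sqrt m+3a$ and ends the episode. Let $b(a)=\frac12$ and $\pi_\theta(a)=\frac12(1+a\theta^{(1)}/3)$. On $\Theta'$ we have $\pi_\theta(a)\ge\frac16$, and (A1)--(A3) hold. If $A^j$ is the action in episode $j$, then
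\[
\hat J^j(\theta)=18\sqrt m+3A^j+(1+6\sqrt m\,A^j)\,\theta^{(1)},
\qquad
J(\theta)=18\sqrt m+\theta^{(1)} .
\]
This gives the stated regularity constants, as well as $\Delta\le2$.

Each $\hat J^j$ is affine, so the first two terms of \eqref{eq:g} cancel. By \eqref{eq:int}, every update of either algorithm uses the vector
\[
g=(1+6X)\,V\mathbf e_1,\qquad\text{where } X=\frac1{\sqrt m}\sum_{j=1}^mA^j .
\]
The variable $X$ is symmetric and independent of $V$, with $\E X^2=1$ and $\E X^4=3-2/m\le3$. Also $\E V_{11}=1$, and Jensen's inequality gives $\E V_{11}^2\le d^2\,\E\ip{v_1}{\mathbf e_1}^4=3d/(d+2)\le3$. The Paley--Zygmund inequality states that $\p(Y\ge\tau)\ge(1-\tau)^2/\E Y^2$ whenever $Y\ge0$, $\E Y=1$ and $0<\tau<1$. Applying it to $X^2$ with $\tau=\frac14$, and to $V_{11}$ with $\tau=\frac12$, yields
\[
\p\big(X\le-\tfrac12,\ V_{11}\ge\tfrac12\big)\ge\frac3{32}\cdot\frac1{12}=\frac1{128}.
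\]
On this event $g^{(1)}\le-1$. Whatever the current iterate, the next iterate $\theta$ then satisfies $\theta^{(1)}\le1-\alpha$, so $G_\alpha(\theta)=\mathbf e_1$. Hence $\E\norm{G_\alpha(\theta)}^2\ge1/128$ at every iterate after the initial one. The output index selects such an iterate with probability at least $\frac12$. \qed

\subsubsection*{Proof of Theorem \ref{tm:fixed}}
Following \cite{dd}, let $\varphi(\theta)=\max_{y\in\Theta}\{J(y)-L\norm{y-\theta}^2\}$, so that $J\le\varphi\le J^*$ on $\Theta$. Let $y$ attain the maximum for $\theta=\theta_k$, and put $w=y-\theta_k$. By \eqref{eq:proj}, the first-order condition for $y$ says that $2Lw=\mathcal P_\Theta(\theta_k,\nabla J(y),1/(2L))$. Since $\norm{\nabla J(y)-\nabla J(\theta_k)}\le L\norm w$, \eqref{eq:proj0} and nonexpansiveness give
\begin{equation}
\label{eq:w}
\norm w\le\tfrac12,\qquad\ip{\nabla J(\theta_k)}w\ge L\norm w^2,\qquad\norm{G_{1/(2L)}(\theta_k)}\le3L\norm w .
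\end{equation}
Use $y$ as a candidate in the definition of $\varphi(\theta_{k+1})$. As $\norm{y-\theta_{k+1}}\le\norm{w-\alpha_kg_k}$, we get
\[
\varphi(\theta_{k+1})\ge\varphi(\theta_k)+2L\alpha_k\ip{g_k}w-L\alpha_k^2\norm{g_k}^2 .
\]
By \eqref{eq:int}, $\norm{g_k}\le dL$. Since $V$ is independent of the batch, Lemmas \ref{lm:reg} and \ref{lm:dir} show that $\E[g_k\mid\theta_k]$ is within $dL\mu_k/2$ of $\nabla J(\theta_k)$. Together with \eqref{eq:w}, this gives
\[
\E[\varphi(\theta_{k+1})\mid\theta_k]\ge\varphi(\theta_k)+\tfrac29\alpha_k\norm{G_{1/(2L)}(\theta_k)}^2-\tfrac12dL^2\alpha_k\mu_k-d^2L^3\alpha_k^2 .
\]
Take expectations, sum over $k$, and use $\varphi(\theta_N)-\varphi(\theta_0)\le\Delta$. \qed

\section{Conclusions and future work}
\label{sec:concl}
The bounds of \cite{vp} for OffP-SF and OffP-SF-SVRG omit the sampling error of the batch, and are false without it. With that term restored, they follow from one uniform estimate for the random directions and a one-step inequality for each algorithm.

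Two questions remain open here. We have not determined the smallest batch size for which \eqref{eq:vp1} holds under (L). It would also be useful to replace (L) in Theorem \ref{tm:svrg} by a moment condition, so as to cover more problems with unbounded episode lengths.

\end{document}
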